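# TYPICAL ILL-CONDITIONING IN THE JOINT DIAGONALIZATION OF TWO MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the pairs of real symmetric $n\times n$ matrices in the unit ball that have a unique exact joint diagonalizer by real congruence. We prove that, for large $n$, all but a fraction $2\exp(-n^{4/3})$ of them have a diagonalizer with condition number above $\exp(n^{1/19})$, however it is scaled. Their noise sensitivity is therefore superpolynomial. The modulus of uniqueness does not detect this effect. We give two choices of the diagonal matrices that have the same, optimal, modulus and differ only in signs. Conditionally on the first, the mean condition number is $O(n^2)$. Conditionally on the second, the condition number exceeds $\exp(cn^{1/3}/\log n)$ with overwhelming probability.

**Key words.** Joint diagonalization, sensitivity analysis, modulus of uniqueness, symmetric pencils, random matrices, tensor decompositions

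**AMS subject classifications.** 15A12, 15A22, 15A69, 60B20

## 1. Introduction and a case study.

In Exact Joint Diagonalization (EJD) one observes real symmetric matrices $C_i=A\Lambda_iA^T$, with unknown diagonal $\Lambda_i$, and seeks the diagonalizer $A^{-1}$. Afsari [1] showed that the solution is unique up to scaling and permutation exactly when a modulus of uniqueness $|\rho|$ is less than one. He identified $\operatorname{cond}(A)^2/(1-\rho^2)$ as a measure of sensitivity. He also observed that for two matrices a packing argument forces $1/(1-\rho^2)$ to be at least of order $n^2$, and concluded that two matrices are too few in large dimension.

That observation concerns the denominator and gives a polynomial loss. We show that for a typical solvable pair the numerator is larger than every polynomial.

Later perturbation results, such as [7, 11], bound the error in terms of the conditioning of the instance but do not determine its typical size. The closest probabilistic work concerns tensor rank decompositions. Breiding and Vannieuwenhoven [6] study random factors. Beltrán, Breiding and Vannieuwenhoven [3] study random solvable inputs, as we do, and prove that the mean condition number is infinite in most cases. Their proof uses a small set of inputs, and they ask for a weak average-case analysis in the sense of [2], where a small exceptional set is discarded. For two matrices we show that discarding such a set cannot give a polynomial bound. We know of no earlier superpolynomial lower bound for typical instances of this problem.

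Without symmetry, the Schur decomposition gives exact formulas for Gaussian pencils [4, 9] and product formulas for eigenvector norms [5, 8]. We borrow the latter idea. It does not apply directly to symmetric pencils, whose Schur entries are dependent and whose real eigenvalues carry signs.

### 1.1. A case study: one modulus, two sign patterns.

Write a pair as the complex symmetric matrix $Z=C_1+iC_2$. After scaling the columns of $A$, the uniquely solvable pairs form the open cone

$$\mathcal E_n=\{Ae^{i\Theta}A^T:\ A\in \mathrm{GL}(n,\mathbb R),\ \Theta=\operatorname{diag}(\theta),\ \theta_1,\dots,\theta_n\text{ distinct modulo }\pi\}.$$

The *angles* $\theta_k\in\mathbb R/2\pi\mathbb Z$ are determined by $Z$ up to order, and $|\rho|=\max_{k\ne l}|\cos(\theta_k-\theta_l)|$. Put

$$\kappa(Z)=\inf\{\operatorname{cond}(AD):D\text{ diagonal and non-singular}\}.$$

Let $\mathbb P$ be the probability measure on $\mathcal E_n$ with density proportional to $e^{-\|Z\|^2/2}$. On scale-invariant events it agrees with the uniform distribution on the part of $\mathcal E_n$ in the unit Frobenius ball. Let $\mathbb P_\theta$ be its conditional law given the angles.

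Consider

$$\theta^+_k=\pi k/n,\qquad \theta^\pm_k=\pi k/n+\pi k,\qquad 1\le k\le n. \tag{1.1}$$

The second choice reverses the sign of every other diagonal entry of both $\Lambda_1$ and $\Lambda_2$. Both choices have the smallest possible modulus, $|\rho|=\cos(\pi/n)$. Yet the mean of $\kappa$ is at most $\sqrt2\,n^2$ for $\theta^+$ (Proposition 2.2), whereas $\kappa>\exp(cn^{1/3}/\log n)$ with overwhelming probability for $\theta^\pm$ (Theorem 1.2).

### 1.2. Scope and organization of the paper.

Our main result is the following.

**THEOREM 1.1.** *For all sufficiently large $n$,*
$$\mathbb P\{\log\kappa\le n^{1/18}/\log^2n\}\le2\exp(-n^{4/3}).$$

By Proposition 2.1, the diagonalizer amplifies some relative perturbation by at least $\kappa/n-1$. Also, a relative perturbation of size $n/\kappa$ can destroy unique solvability.

We measure how well the angles, including their signs, are spread by the discrepancy
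$$h(\theta)=\sup_{I\text{ an arc of }\mathbb R/2\pi\mathbb Z}\Big|\#\{k:\theta_k\in I\}-\frac{n|I|}{2\pi}\Big|\ \ge1 .$$
Theorem 1.1 follows at once from the next two theorems.

**THEOREM 1.2.** *Let $n$ be sufficiently large, and let the $\theta_k$ be distinct modulo $\pi$ with $h=h(\theta)\le n/\log^7n$. Then*
$$\mathbb P_\theta\{\log\kappa\le (n/h)^{1/3}/\log n\}\le\exp(-n^{4/3}).$$

**THEOREM 1.3.** *There is a constant $C$ such that, for all sufficiently large $n$,*
$$\mathbb P\{h(\theta)>Cn^{5/6}\log^2n\}\le\exp(-n^{4/3}).$$

Section 2 describes the measures and relates $\kappa$ to sensitivity. Sections 3 and 4 prove Theorems 1.2 and 1.3. Section 5 treats the much simpler case of unstructured tensors.

### 1.3. Notations.

$\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Volumes of sets of symmetric matrices refer to the Frobenius norm. A matrix $A$ is *$K$-bounded* if $\|A\|_2,\|A^{-1}\|_2\le K$. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $n$ is large. Haar measures on compact groups have mass one, and $\omega_k=2\pi^{k/2}/\Gamma(k/2)$ is the area of the unit sphere in $\mathbb R^k$. We write

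$$\theta_{kl}=\theta_k-\theta_l,\qquad V(\theta)=\prod_{k<l}|2\sin\theta_{kl}|,\qquad M_n=(2\pi)^{n(n+1)/2}(e/4)^{n^2/8}.$$

With $\nu=\lfloor n/2\rfloor$, Stirling's formula gives
$$(2\pi)^{n^2/2}\,2^{-\nu^2}\,\Gamma(\nu)^\nu\prod_{a=1}^\nu\Gamma(a)^{-2}=M_ne^{O(n\log n)}. \tag{1.2}$$

## 2. The space of jointly diagonalizable pairs.

A non-singular $Z$ lies in $\mathcal E_n$ exactly when $\phi\mapsto\det\operatorname{Im}(e^{-i\phi}Z)$ has $n$ distinct real roots modulo $\pi$. The eigenvalues of $Z\bar Z^{-1}$ are then $e^{2i\theta_k}$.

### 2.1. Condition number and sensitivity.

Let $a_k$ and $b_k$ be the columns of $A$ and $A^{-T}$, so that $Zb_k=e^{i\theta_k}a_k$. Put $C^{(k)}=\operatorname{Im}(e^{-i\theta_k}Z)$. Differentiating $C^{(k)}b_k=0$ along $Z+tE$ gives

$$C^{(k)}\dot b_k=\dot\theta_ka_k-\operatorname{Im}(e^{-i\theta_k}E)b_k,\qquad \dot\theta_k=\operatorname{Im}(e^{-i\theta_k}b_k^TEb_k). \tag{2.1}$$

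**PROPOSITION 2.1.** *Let $Z\in\mathcal E_n$. There is a symmetric $E$ with $\|E\|=\|Z\|$ such that, along $Z+tE$ at $t=0$, some row of the exact diagonalizer turns with angular speed at least $\kappa/n-1$. The distance from $Z$ to the complement of $\mathcal E_n$ is at most $n\|Z\|/\kappa$.*

*Proof.* Rescaling so that $\|a_k\|=\|b_k\|$ for all $k$ shows that $\|a_k\|\|b_k\|\ge\kappa/n$ for some $k$. Return to the original scaling and take $E=ie^{i\theta_k}\|Z\|b_kb_k^T/\|b_k\|^2$. Then
$$C^{(k)}\dot b_k=\|Z\|(\|b_k\|^2a_k-b_k).$$
Since $C^{(k)}b_k=0$ and $\|C^{(k)}\|_2\le\|Z\|$, the angular speed is at least $\|a_k\|\|b_k\|-1$.

Next let $\tilde Z=Z-e^{i\theta_k}b_kb_k^T/\|b_k\|^4$. The vector $b_k$ is a null vector of $\operatorname{Im}(e^{-i\theta_k}\tilde Z)$ and satisfies $b_k^T\tilde Zb_k=0$, which is impossible in $\mathcal E_n$. Finally, $\|a_k\|\le\|Z\|\|b_k\|$ gives $\|Z-\tilde Z\|=\|b_k\|^{-2}\le n\|Z\|/\kappa$. □

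Because $\mathcal E_n$ is open, this sensitivity is shared by every cost function whose minimizers on solvable data are the exact diagonalizers.

### 2.2. An integration formula.

At $A=I$, the differential of $(A,\theta)\mapsto Ae^{i\Theta}A^T$ has diagonal entries $e^{i\theta_k}(2\,dA_{kk}+i\,d\theta_k)$ and off-diagonal entries $e^{i\theta_l}dA_{kl}+e^{i\theta_k}dA_{lk}$. Congruence by $A$ multiplies volume by $|\det A|^{2n+2}$, while left multiplication on real matrices multiplies it by $|\det A|^n$. So the Jacobian is
$$2^nV(\theta)|\det A|^{n+2}. \tag{2.2}$$
The map is $2^nn!$-to-one. Therefore
$$\int_{\mathcal E_n}f\,dZ=\frac1{n!}\int V(\theta)\int f(Ae^{i\Theta}A^T)\,|\det A|^{n+2}\,dA\,d\theta. \tag{2.3}$$

For a symmetric unitary matrix $\Lambda$ define
$$F_K(\Lambda)=\int_{A\text{ is }K\text{-bounded}}|\det A|^{n+2}e^{-\|A\Lambda A^T\|^2/2}\,dA .$$
This is unchanged by real orthogonal congruence of $\Lambda$. We write $F_K(\theta)$ when $\Lambda=e^{i\Theta}$.

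The normalizing constant of $\mathbb P_\theta$ is $F_\infty(\theta)$. It is finite whenever $V(\theta)\ne0$. Indeed, by (2.1) the gradient of $\sum x_k\theta_k$ has the same norm as $W=\sum x_ke^{-i\theta_k}b_kb_k^T$. Since $ZW=A\operatorname{diag}(x)A^{-1}$, we have $\|Z\|\|W\|\ge\|x\|$. Thus $Z\mapsto\theta$ has normal Jacobian at least $\|Z\|^{-n}$. Its fibers are semialgebraic and so have polynomial volume growth, which gives finiteness.

By homogeneity, under $\mathbb P_\theta$ the variable $\|Z\|^2$ is $\chi^2_{n(n+1)}$ and is independent of $Z/\|Z\|$.

### 2.3. Definite pairs.

**PROPOSITION 2.2.** *If $\cos(\theta_k-\phi)\ge\gamma>0$ for some $\phi$ and all $k$, then $\mathbb E_\theta\kappa\le\sqrt2\,n/\gamma$.*

*Proof.* The matrix $G=A^TA$ has density proportional to $(\det G)^{(n+1)/2}\exp(-\frac12\sum G_{kl}^2\cos\theta_{kl})$. Integration by parts in the direction $I$ gives $\frac{n+1}2\mathbb E_\theta\operatorname{tr}G^{-1}=\mathbb E_\theta\operatorname{tr}G$. By Cauchy–Schwarz, $\mathbb E_\theta\kappa\le\sqrt{2/(n+1)}\,\mathbb E_\theta\operatorname{tr}G$. Now use $\gamma\operatorname{tr}G\le\operatorname{Re}\operatorname{tr}(e^{-i\phi}Z)\le\sqrt n\|Z\|$. □

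For $\theta^+$ in (1.1) we can take $\gamma=\sin(\pi/2n)\ge1/n$.

## 3. Sensitivity analysis for prescribed angles.

We move the angles to an equally spaced configuration, where $F_K$ reduces to an integral over triangular matrices. Throughout this section $K\ge n$.

### 3.1. Moving the angles.

**LEMMA 3.1.** *If $h(\theta),h(\theta')\le h$, then $F_K(\theta)\le K^{Chn}F_{K^2}(\theta')$.*

*Proof.* Cut the circle at a point that is not one of the angles. A Cayley transform maps the two configurations to increasing real sequences $x,y$. With $m=\lceil2h\rceil$ we have $y_k\le x_{k+m}$ and $x_k\le y_{k+m}$, where terms beyond the $n$th are $+\infty$. The sequences
$$x^{(i)}_k=\min\{x_{k+i},\max(x_k,y_k)\},\qquad0\le i\le m,$$
lead from $x$ to $\max(x,y)$, and $x^{(i)}_k\le x^{(i+1)}_k\le x^{(i)}_{k+1}$. Each such interlacing step is realized by a real rank-one update of a symmetric matrix [13, §4.3].

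Do the same starting from $y$. We obtain real symmetric matrices with spectra $x$ and $y$ whose difference has rank at most $2m$. The Cayley transform preserves this rank. After real orthogonal congruences, we may therefore replace $e^{i\Theta},e^{i\Theta'}$ by matrices $\Lambda,\Lambda'$ that differ only in their leading $d\times d$ block, with $d\le4m$.

For integrands invariant under left orthogonal multiplication, we may take
$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad dA=c_{n,d}\,|\det A_{11}|^{n-d}\,dA_{11}\,dA_{12}\,dA_{22}. \tag{3.1}$$
Then $A\Lambda A^T$ and $A\Lambda'A^T$ also differ only in the leading block. Let $\tilde A$ be $A$ with its first $d$ rows divided by $K$. If $A$ is $K$-bounded, then $\tilde A$ is $K^2$-bounded, and the leading block of $\tilde A\Lambda'\tilde A^T$ has spectral norm at most one. Hence
$$\|\tilde A\Lambda'\tilde A^T\|^2\le\|A\Lambda A^T\|^2+d .$$
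The substitution multiplies $|\det A|^{n+2}dA$ by $K^{-d(3n+2-d)}$. The lemma follows. □

### 3.2. A triangular model.

Let $D=\operatorname{diag}(e^{i\pi a/\nu})_{a=1}^\nu$. Let $B$ be a random upper triangular $\nu\times\nu$ matrix with independent entries, distributed as follows:

- $B_{aa}=r_aD_{aa}$, where $r_a>0$ has density proportional to $r^{2\nu}e^{-r^2}$;
- $B_{ab}\in\mathbb C$ has density $\pi^{-1}e^{-|z|^2}$ for $a<b$.

There is a unique factorization $B=PDY^T$ with $P$ real upper triangular, $Y$ real lower triangular and $P_{aa}=Y_{aa}=\sqrt{r_a}$. Indeed,
$$B_{ab}=P_{aa}D_{aa}Y_{ba}+P_{ab}D_{bb}Y_{bb}+\text{terms involving entries nearer the diagonal}, \tag{3.2}$$
and $D_{aa},D_{bb}$ are linearly independent over $\mathbb R$. Let $q(K)$ be the probability that $P$ and $Y$ are both $K$-bounded.

**LEMMA 3.2.** *For every $\theta$, with $h=h(\theta)$,*
$$F_K(\theta)\le K^{Chn}M_n\,q(K^C),\qquad M_n\,q(K)\le K^{Chn}F_{K^C}(\theta).$$

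*Proof.* By Lemma 3.1 it suffices to treat one configuration of bounded discrepancy.

Let $n=2\nu$ and $\Lambda^0=\left(\begin{smallmatrix}0&D\\D&0\end{smallmatrix}\right)$. This matrix is orthogonally congruent to $D\oplus(-D)$, whose angles are equally spaced. By QR factorization, with the last $\nu$ indices reversed, we may take
$$A=\begin{pmatrix}P&X\\0&Y\end{pmatrix},\qquad dA=\prod_{k=1}^n\omega_k\prod_{a=1}^\nu P_{aa}^{n-a}Y_{aa}^{a-1}\,dP\,dX\,dY .$$
Here $P$ and $Y^T$ are upper triangular with positive diagonals. Then
$$\tfrac12\|A\Lambda^0A^T\|^2=\tfrac12\|PDX^T+XDP^T\|^2+\|PDY^T\|^2 .$$
Up to replacing $K$ by $K^C$, the matrix $A$ is $K$-bounded exactly when $P,Y$ are $K$-bounded and $\|X\|_2\le K$.

We first integrate over $X$. By (2.2), the linear map
$$(X,t)\mapsto PDX^T+XDP^T+iPD\operatorname{diag}(t)P^T,\qquad t\in\mathbb R^\nu,$$
has Jacobian $2^\nu\nu^{\nu/2}(\det P)^{\nu+2}$. Its singular values lie in $[K^{-C},K^C]$. Omitting the $\nu$ variables $t$ thus changes the Jacobian by a factor $K^{O(n)}$. The $X$-integral is consequently $(2\pi)^{\nu^2/2}(\det P)^{-\nu}K^{O(n)}$, and at least half of it comes from $\|X\|\le K^C$.

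Next we replace the off-diagonal entries of $P,Y$ by those of $B=PDY^T$. By (3.2) the Jacobian is
$$2^{-\nu(\nu-1)/2}\nu^{\nu/2}\prod_aP_{aa}^{\nu-a}Y_{aa}^{a-1}.$$
The remaining diagonal weight is $\prod_a(P_{aa}Y_{aa})^n$, up to $K^{O(n)}$. Put $r_a=P_{aa}Y_{aa}$. For the upper bound, the ratios $P_{aa}/Y_{aa}$ lie in $[K^{-2},K^2]$. For the lower bound, restrict them to $[1,2]$. In either case they contribute $K^{O(n)}$, and changing them only rescales the columns of $P$ and $Y$.

What remains is the law of $B$ multiplied by
$$K^{O(n)}\Big(\prod_{k\le n}\omega_k\Big)(2\pi)^{\nu^2/2}\,2^{\nu^2/2}\,\pi^{\nu^2/2}\,\Gamma(\nu)^\nu=K^{O(n)}M_n,$$
where we used (1.2). This proves both inequalities for even $n$.

For odd $n$ take $1\oplus\Lambda^0$ and use (3.1) with $d=1$. Dropping the first row and column from the Gaussian exponent gives $F_K(1\oplus\Lambda^0)\le K^{Cn}F_K(\Lambda^0)$. Restricting to $A_{11}\in[\frac12,1]$ and $\|A_{12}\|\le1/K$ gives $F_K(\Lambda^0)\le K^{Cn}F_{K^2}(1\oplus\Lambda^0)$. □

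### 3.3. Conditioning of the triangular model.

**LEMMA 3.3.** *For $\log n\le\ell\le n^{1/3}$,*
$$q(e^\ell)\le\exp(-cn^2/\ell^2),\qquad q(e^{C\ell})\ge\exp(-Cn^2\log n/\ell^2).$$

*Proof.* Each $r_a^2$ lies in $[n/4,n]$ except with probability $e^{-cn}$.

*Upper bound.* Let $K=e^\ell$, $k=\lfloor\epsilon n/\ell\rfloor$ and $m=\lfloor k^2/n\rfloor$, where $\epsilon$ is a small constant. Then $m\to\infty$ and $m\ell\le\epsilon k$. Take a block of $k$ consecutive indices, and let $\phi$ lie midway between its first two angles. Let $T$ be the corresponding diagonal block of $\operatorname{Im}(e^{-i\phi}B)$, indexed by $1,\dots,k$.

The entries of $T$ above the diagonal are independent $N(0,\frac12)$. If $r_a^2\le n$, then $T_{aa}^2\le50m$. If $P$ and $Y$ are $K$-bounded, so are their diagonal blocks, and hence
$$\|T\|_2\le K^2,\qquad\|T^{-1}\|_2\le nK^2. \tag{3.3}$$

Let $x_a\in\mathbb R^m$ be the $a$th row of the last $m$ columns of $T^{-1}$, and put $S_a=\sum_{b\ge a}x_bx_b^T$. For $a\le k-m$,
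$$x_a=-T_{aa}^{-1}\sum_{b>a}T_{ab}x_b. \tag{3.4}$$
Given the diagonal and the later rows, $x_a$ is centered Gaussian with covariance $S_{a+1}/(2T_{aa}^2)$. It follows that
$$\frac{\det S_1}{\det S_{k-m+1}}=\prod_{a\le k-m}\Big(1+\frac{\xi_a}{2T_{aa}^2}\Big), \tag{3.5}$$
where the $\xi_a$ are $\chi^2_m$ variables, independent of each other and of the diagonal.

Under (3.3) the left side is at most $K^{10m}\le e^{10\epsilon k}$. Call $a$ good if $r_a^2\le n$ and $\xi_a\ge m/2$. Each good index contributes a factor of at least $1+1/200$. For small $\epsilon$, at least $k/2$ indices must therefore be bad. Indices are bad independently, each with probability at most $e^{-cm}$, so (3.3) has probability at most $e^{-cmk}$. There are $\lfloor\nu/k\rfloor$ independent blocks, which gives $q(K)\le e^{-cmn}\le e^{-cn^2/\ell^2}$.

*Lower bound.* Split the indices into consecutive groups of size $g=\lceil n/\ell^2\rceil$, the last possibly smaller. Condition on the event that all $r_a^2\in[n/4,n]$, and that $|B_{ab}|\le1/n$ whenever $a<b$ lie in the same group. This event has probability at least $\exp(-Cng\log n)$. Fix the $r_a$. The off-diagonal entries are still independent and centered.

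Let $x$ be column $a_0$ of $Y^{-T}$, and let $T=\operatorname{Im}(e^{-i\pi a_0/\nu}B)$. Then $x_{a_0}=r_{a_0}^{-1/2}$, the later entries of $x$ vanish, and (3.4) holds for $a<a_0$. Also $T_{aa}^2\ge4\delta_a^2/n$, where $\delta_a$ is the distance from $a$ to $a_0$ modulo $\nu$. For a group $G$ put
$$t_G=\sum_{a\in G,\ a<a_0}T_{aa}^{-2}\le n,\qquad E_G=\sum_{a\in G}\mathbb Ex_a^2 .$$
By (3.4), the group containing $a_0$ has $E_G\le2x_{a_0}^2$. Each earlier group satisfies $E_G\le t_G(n^{-2}E_G+\frac12E_{>G})$, where $E_{>G}$ is the sum over later groups. So $E_G\le t_GE_{>G}$, and
$$\mathbb E\|x\|^2\le\prod_G(1+t_G).$$

For each $i\ge0$, a bounded number of groups have cyclic distance from $a_0$ in $[ig,(i+1)g)$. For $i\ge1$ these groups have $t_G\le\ell^2/i^2$. Since $\prod_{i\ge1}(1+\ell^2/i^2)\le e^{\pi\ell}$, we get $\mathbb E\|Y^{-1}\|^2\le e^{C\ell}$.

Forward substitution gives the same bound for $P^{-1}$. Markov's inequality, applied also to $\|B\|^2$, and the relation $B=PDY^T$ show that $P$ and $Y$ are $e^{C\ell}$-bounded with conditional probability at least $\frac12$. □

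### 3.4. Proof of Theorem 1.2.

Put $L=(n/h)^{1/3}$, so that $hnL=n^2/L^2$. Lemmas 3.2 and 3.3 give
$$F_\infty(\theta)\ge M_n\exp(-Cn^2\log n/L^2). \tag{3.6}$$

Let $\ell=L/\log n$ and $K=e^\ell$. The hypothesis on $h$ gives $K\ge n^3$. We claim that
$$\mathbb P_\theta\{\kappa\le K\}\le CF_{K^2}(\theta)/F_\infty(\theta). \tag{3.7}$$
Since $\|Z\|$ is independent of $\kappa$, imposing $\|Z\|\le n^2$ loses at most a factor of two. Write $A=U\operatorname{diag}(\sqrt{t_k})$, where $U$ has unit columns $u_k$. Then $Z=\sum t_ke^{i\theta_k}u_ku_k^T$, and $|\det A|^{n+2}dA$ depends on $t$ through $\prod t_k^n\,dt_k$.

If $\kappa\le K$, then $\|U^{-1}\|_2\le K$, and hence $t_k\le K^2n^2$. Replace every $t_k$ by $t_k+n^{-3}$. This increases $\prod t_k^n$, changes $Z$ by at most $n^{-2}$, and makes $A$ $K^2$-bounded. The Gaussian weight changes by a bounded factor, which proves (3.7).

By (3.6) and Lemmas 3.2 and 3.3, the right side of (3.7) is at most
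$$\exp\Big(Chn\ell+\frac{Cn^2\log n}{L^2}-\frac{cn^2\log^2n}{L^2}\Big)\le\exp(-n^2/L^2)\le\exp(-n^{4/3}).\qquad□$$

## 4. The angles of a typical pair.

Integrate (3.6) over the $\theta$ whose coordinates are within $n^{-2}$ of $\theta^\pm$. There $h\le C$ and $V\ge1$, so (2.3) gives
$$\int_{\mathcal E_n}e^{-\|Z\|^2/2}dZ\ge M_n\exp(-Cn^{4/3}\log n). \tag{4.1}$$

We will prove a matching upper bound with an added weight that is large when the angles are unevenly spread. Lemma 3.1 cannot be used, because $A$ is now unrestricted. We use instead an integration by parts that leads to the boundary of $\mathcal E_n$, where two angles can be removed. The underlying technique, radial parts of invariant operators, goes back to Harish-Chandra; see [12]. A related differential structure for complex symmetric random matrices appears in [16].

### 4.1. A weight function.

Let $\eta=n^{-2/3}$ and $\tau=\varepsilon/\eta$, where $\varepsilon$ is a small constant. Let $\varphi$ be any smooth function with
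$$\varphi(t+\pi)=-\varphi(t),\qquad|\varphi'|\le\tau,\qquad|\varphi''|\le\tau/\eta. \tag{4.2}$$
Write $|t|_\pi$ for the distance from $t$ to $\pi\mathbb Z$. For $j\le n$ angles define $w_j=ve^u$, where
$$v=\prod_{k<l}(4\sin^2\theta_{kl}+4\eta^2)^{-1/4},\qquad u=\sum_k\varphi(\theta_k)+\frac\varepsilon3\sum_{k<l}\Big(1-\frac{|\theta_{kl}|_\pi}\eta\Big)_+^3 .$$
Put
$$\mathcal L=\sum_k\partial_k^2+\sum_{k<l}\cot\theta_{kl}\,(\partial_k-\partial_l),\qquad\lambda_j=\frac{j(j^2-1)}{12}.$$

**LEMMA 4.1.** *For suitable absolute constants $\varepsilon$ and $C_0$:*

(a) $w_j(\phi,\phi+\pi,\theta')\prod_k|2\sin(\theta'_k-\phi)|\le\eta^{-1/2}w_{j-2}(\theta')$.

(b) *If $j\ge C_0/\eta$, then $\mathcal Lw_j\le(\lambda_j-1)w_j$ wherever $V\neq0$.*

*Proof.* (a) The two values of $\varphi$ cancel. The pair $(\phi,\phi+\pi)$ contributes $(2\eta)^{-1/2}e^{\varepsilon/3}$. With $t=\theta'_k-\phi$, each other angle contributes
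$$\frac{|\sin t|}{\sqrt{\sin^2t+\eta^2}}\exp\Big(\frac{2\varepsilon}3(1-|t|_\pi/\eta)_+^3\Big).$$
This is at most one if $e^{2\varepsilon/3}\le\sqrt2$.

(b) Let $Q(t)=\eta^2/(\sin^2t+\eta^2)$, $d(t)=Q(t)\cot t$ and $m_k=\sum_{l=1}^jQ(\theta_{kl})$. Divide $\mathbb R/\pi\mathbb Z$ into $\lceil\pi/\eta\rceil$ equal cells. Let $y_a$ count the angles in cell $a$, and put $\Sigma=\sum y_a^3$. Since $Q$ decays quadratically in the distance between cells, the inequalities of Hölder, Young and Chebyshev give
$$\sum m_k^2\le C\Sigma,\qquad\sum m_k\le C\sum y_a^2\le\frac{C\Sigma}{\eta j}. \tag{4.3}$$

We have $\partial_k\log v=\frac12\sum_{l\ne k}(d-\cot)(\theta_{kl})$. For a triple $k<l<m$, put $(x,y,z)=(\theta_{kl},\theta_{lm},\theta_{mk})$. Since $x+y+z=0$,
$$\sum_{\rm cyc}\cot x\cot y=1,\qquad\sum_{\rm cyc}\cot x\cot y\sin^2z=\sum_{\rm cyc}\cos^2x .$$
Expanding $\mathcal Lv$ with these identities gives
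$$\frac{\mathcal Lv}v=\lambda_j+\sum_{k\ne l}\Big(\frac{\csc^2}4+\frac{d'}2+\frac{d^2}4\Big)(\theta_{kl})-\frac12\sum_{k<l<m}Q(x)Q(y)Q(z)\Big(1+\eta^{-2}\sum_{\rm cyc}\cos^2x\Big).$$
Because $d'\le-Q\csc^2$, each term of the first sum is at most $\frac14(1-Q)^2\csc^2\le Q/(4\eta^2)$. In the second sum keep only the triples lying in one cell. By (4.3), for large $C_0$,
$$\mathcal Lv/v\le\lambda_j-c\eta^{-2}\Sigma. \tag{4.4}$$

The factor $e^u$ adds to the left side the quantity
$$\sum_k\big(\partial_k^2u+(\partial_ku)^2\big)+\sum_{k<l}d(\theta_{kl})(\partial_k-\partial_l)u. \tag{4.5}$$
Let $n_k\le2m_k$ count the indices $l$, including $k$, with $|\theta_{kl}|_\pi\le\eta$. We have
$$\partial_ku=\varphi'(\theta_k)-\tau\sum_{l\ne k}s(\theta_{kl}),$$
where $s$ is the $\pi$-periodic extension of $\operatorname{sgn}(t)(1-|t|/\eta)_+^2$. Thus $|\partial_ku|\le\tau n_k$ and $|\partial_k^2u|\le2\tau n_k/\eta$.

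Order each pair so that $\theta_{kl}\equiv t\in(0,\pi/2]$ modulo $\pi$. We have $s(t)\ge1-2t/\eta$. Since $s$ jumps only upward, we also have $s(x+t)-s(x)\ge-2t/\eta$. Hence
$$(\partial_k-\partial_l)u\le2\tau-2\tau\Big(1-\frac{2t}\eta\Big)+\frac{2\tau t}\eta(n_k+n_l-2)=\frac{2\tau t}\eta(n_k+n_l).$$
As $0\le t\,d(t)\le Q(t)$, the quantity (4.5) is at most $C\varepsilon\eta^{-2}\sum m_k^2$. For small $\varepsilon$, (4.3) and (4.4) now give (b). □

### 4.2. An integration by parts.

Let $G=\{g\in\mathrm{GL}(j,\mathbb C):|\det g|=1\}$, with $j\ge2$. Congruence by $G$ preserves $dZ$ and $|\det Z|$. For $Y$ in the Lie algebra of $G$, let $D_Y$ denote differentiation along the vector field $\frac12(YZ+ZY^T)$. Set
$$\Omega=\sum_{Y\text{ Hermitian}}D_Y^2-\sum_{Y\text{ skew-Hermitian}}D_Y^2 .$$
The sums run over orthonormal bases of the traceless Hermitian matrices and of the skew-Hermitian matrices. This is the Casimir operator of the invariant form $\operatorname{Re}\operatorname{tr}(XY)$, so it commutes with all congruences.

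On functions of the angles,
$$\Omega=-\mathcal L. \tag{4.6}$$
It suffices to check this at $Z=e^{i\Theta}$. Real $Y$ do not move the angles, and $Y=ie_ke_k^T$ contributes $-\partial_k^2$. The two directions $i(e_ke_l^T\pm e_le_k^T)/\sqrt2$ preserve $\theta_k+\theta_l$ and the other angles. With $x=\theta_{kl}/2$, their flows change $\cos\theta_{kl}$ into
$$\cos^2x\,\cos(\sqrt2t)-\sin^2x\qquad\text{and}\qquad\cos^2x-\sin^2x\,\cosh(\sqrt2t),$$
respectively. The first derivatives of $\theta_{kl}$ vanish, and the second derivatives are $\cot x$ and $\tan x$. The joint contribution is $-\cot\theta_{kl}\,(\partial_k-\partial_l)$, which proves (4.6).

For $w=1$ or $w=w_j$, and an integer $0\le s\le n$, define
$$f(Z)=|\det Z|^se^{-\|gZg^T\|^2/2},\qquad I^w_{j,s}(g)=\int_{\mathcal E_j}wf\,dZ .$$
This is a function on the symmetric space $\mathrm U(j)\backslash G$. Let $\Delta$ be the Laplacian of that space, normalized by $\Delta I(g)=\sum_{Y\text{ Hermitian}}\frac{d^2}{dt^2}I(e^{tY/2}g)|_{t=0}$. Then
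$$\Delta I^w_{j,s}=\int_{\mathcal E_j}w\,\Omega f\,dZ,$$
and both $I^w_{j,s}$ and its Laplacian are bounded.

For $O\in\mathrm O(j)$ write $gO=Ub$, with $U$ unitary and $b$ upper triangular with positive diagonal $\alpha_1,\dots,\alpha_j$. Put
$$H_j(g)=\int_{\mathrm O(j)}\prod_k\alpha_k^{2k-j-1}\,dO .$$
On functions of $x_k=2\log\alpha_k$, the Laplacian acts as $\sum_k(\partial_{x_k}^2+(j+1-2k)\partial_{x_k})$; see [12, Ch. II]. Hence
$$\Delta H_j=-\lambda_jH_j,\qquad H_j(I)=1 .$$
Let $R^w_{j,s}=\sup_gI^w_{j,s}/H_j$. For $j=0,1$ we use the same definitions with $H_j=1$, where $\mathcal E_0$ is a point of mass one.

**LEMMA 4.2.** *Suppose that $w=w_j$, that $\mathcal Lw\le\lambda w$, and that $R^w_{j-2,s+1}<\infty$. Then*
$$-\Delta I^w_{j,s}\le\lambda I^w_{j,s}+c_{j,s}R^w_{j-2,s+1}H_j,\qquad c_{j,s}=n^C(2\pi)^{2j}2^{-j}\frac{\Gamma(j/2+s)}{\Gamma(j/2)^2}.$$
*The same holds for $w=1$, with $\lambda=0$ and with $2^jc_{j,s}$ in place of $c_{j,s}$.*

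*Proof.* **Step 1: the boundary.** At a non-singular boundary point $Z$, the function $\det\operatorname{Im}(e^{-i\phi}Z)$ has a multiple real root $\phi\in[0,\pi)$. Outside a semialgebraic set of codimension two, the kernel at this root is spanned by one real vector $x$. The multiplicity means that $x^TZx=0$. Therefore
$$Z=e^{i\phi}OTO^T,\qquad T=\begin{pmatrix}\gamma&z^T&r\\z&Z'&0\\r&0&0\end{pmatrix},\qquad r>0,\quad O\in\mathrm O(j).$$
Put $\sigma=\operatorname{Im}\gamma-(\operatorname{Im}z)^T(\operatorname{Im}Z')^{-1}\operatorname{Im}z$. After removing a further set of codimension two, $\operatorname{Im}Z'$ is invertible, $\sigma\ne0$ and $Z'\in\mathcal E_{j-2}$. Call the remaining part of the boundary $\partial^*$.

For small $t$ and $\epsilon$, to leading order,
$$\det\operatorname{Im}\big(e^{-it}(T+i\epsilon e_je_j^T)\big)=\det(\operatorname{Im}Z')\,(\epsilon\sigma-r^2t^2).$$
So $V^2$, which is a rational function of $Z$ and $\bar Z$, has non-zero gradient on $\partial^*$. The set $\mathcal E_j$ lies on the side $\epsilon\sigma>0$.

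A real triangular congruence eliminates $z$ and splits $T$ into $Z'$ and a $2\times2$ block with indefinite real part. Hence, as we approach $Z$ from inside, the angles tend to $\phi$, $\phi+\pi$ and the angles $\theta'$ of $e^{i\phi}Z'$.

To find the surface measure, take $\phi=0$ and $O=I$. Vary $O$ by a skew matrix with first column $(0,p,t)$ and last column $(-t,p',0)$. The last column of $Z$ varies by
$$\big(dr+ir\,d\phi+t\gamma-z^Tp',\quad rp-Z'p'+tz,\quad2rt\big).$$
The other entries vary freely with $\gamma,z,Z'$. Thus the inward unit normal is $\mathbf n=\operatorname{sgn}(\sigma)\,ie_je_j^T$. Reversing the signs of the first and last columns of $O$ gives a twofold covering, so the surface measure is
$$\tfrac12\,4^{j-1}\omega_j\omega_{j-1}\,r^j\,|\det\operatorname{Im}Z'|\,dO\,d\phi\,dr\,d\gamma\,dz\,dZ'. \tag{4.7}$$

**Step 2: Green's formula.** Let $J=\sum\pm(D_Yf)\frac12(YZ+ZY^T)$, with the signs used in $\Omega$. We claim that
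$$-\int_{\mathcal E_j}w\,\Omega f\le\lambda\int_{\mathcal E_j}wf+\int_{\partial^*}w\,J\cdot\mathbf n. \tag{4.8}$$
Since $D_Y|\det Z|=0$, we may replace $|\det Z|^s$ by a smooth function of $|\det Z|$ with compact support in $(0,\infty)$, and pass to the limit afterwards.

Let $\zeta$ be a smooth non-decreasing function that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put $\chi=\zeta(V/\epsilon)$ on $\mathcal E_j$ and $\chi=0$ elsewhere. The fields $D_Y$ are divergence-free, so (4.6) gives
$$-\int\chi w\,\Omega f=\int\chi f\,\mathcal Lw+\int f\,\nabla_\theta\chi\cdot\nabla_\theta w+\int w\,J\cdot\nabla\chi .$$
The function $\nabla_\theta\log V\cdot\nabla_\theta w=\mathcal Lw-\sum\partial_k^2w$ is bounded above. So the middle integral is at most a constant, independent of $\epsilon$, times $\int_{V\le2\epsilon}f$. This tends to zero.

By the coarea formula, the last integral is an average of the fluxes of $wJ$ through the level sets $\{V=t\}$, $\epsilon\le t\le2\epsilon$. These sets converge smoothly near each point of $\partial^*$. They are semialgebraic of bounded complexity, so their area in a ball of radius $\delta$ is $O(\delta^{\mathsf d-1})$, where $\mathsf d=j(j+1)$. A bounded part of the exceptional boundary set is covered by $O(\delta^{2-\mathsf d})$ such balls. For both facts see [17]. Its neighborhood thus contributes $O(\delta)$, uniformly in $t$, and Gaussian decay controls infinity. This proves (4.8).

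**Step 3: the flux.** At $T$, the component of $\frac12(YT+TY^T)$ along $ie_je_j^T$ is
$$r\operatorname{Im}Y_{j1}=\operatorname{Re}\operatorname{tr}(YY_0),\qquad Y_0=-ir\,e_1e_j^T .$$
Hence $J\cdot\mathbf n=\operatorname{sgn}(\sigma)D_{Y_0}f=-r^2\operatorname{sgn}(\sigma)\,\partial f/\partial(\operatorname{Im}\gamma)$. Integration over $\operatorname{Im}\gamma$ gives $2r^2f|_{\sigma=0}$.

We have $|\det T|=r^2|\det Z'|$ and $|\det\operatorname{Im}Z'|=|\det Z'|\prod_k|\sin(\theta'_k-\phi)|$. By Lemma 4.1(a),
$$w_j\,|\det\operatorname{Im}Z'|\le\eta^{-1/2}\,2^{2-j}\,|\det Z'|\,w_{j-2}(\theta').$$
For $w=1$ we use $|\det\operatorname{Im}Z'|\le|\det Z'|$ instead, which accounts for the extra factor $2^j$.

Write $gO=Ub$ as above. Let $b'$ be the middle block of $b$, let $\beta=\det b'=(\alpha_1\alpha_j)^{-1}$, and let $g'$ be $b'$ rescaled to determinant one. The matrix $bTb^T$ has the same shape as $T$. Its entries corresponding to $\gamma,z,r,Z'$ are
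$$\alpha_1^2\gamma+(\text{terms in }z,r,Z'),\qquad\alpha_1b'z+(\text{terms in }r,Z'),\qquad r/\beta,\qquad b'Z'b'^T .$$
Integrating successively over $\operatorname{Re}\gamma$, $z$, $r$ and $Z'$ gives at most the product of
$$\sqrt{2\pi}\,\alpha_1^{-2},\qquad\pi^{j-2}\alpha_1^{4-2j}\beta^{-2},\qquad\tfrac12\Gamma\big(\tfrac{j+3}2+s\big)\beta^{j+3+2s},\qquad\beta^{-2j-2s}I^w_{j-2,s+1}(g').$$
The powers of $\alpha_1$ and $\beta$ multiply to $(\alpha_j/\alpha_1)^{j-1}$. By (4.7), the flux is at most
$$c_{j,s}R^w_{j-2,s+1}\int_{\mathrm O(j)}(\alpha_j/\alpha_1)^{j-1}H_{j-2}(g')\,dO .$$
The last integral equals $H_j(g)$. To see this, replace $O$ by $O\operatorname{diag}(1,O',1)$ in the definition of $H_j$ and average over $O'$. □

### 4.3. A recursion in the dimension.

We first show that $e^{t\Delta}I^w_{j,s}\to0$ pointwise as $t\to\infty$.

Let $\psi(W)$ be the Haar probability that $UWU^T\in\mathcal E_j$, for $U$ unitary. By the Takagi factorization we may take $W$ diagonal with entries $\sigma_k>0$. For $Z=UWU^T$ and $S=U^TU$,
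$$\operatorname{tr}(Z\bar Z^{-1})=\sum_{k,l}(\sigma_k/\sigma_l)S_{kl}^2 .$$
If $Z\in\mathcal E_j$, this has modulus at most $j$. The functions $S_{kl}^2$, $k\le l$, are linearly independent and real-analytic on $\mathrm U(j)$, so a non-zero combination of them vanishes only on a null set. Normalizing the coefficients and using compactness, we get $\psi(W)\to0$ as $\operatorname{cond}(W)\to\infty$.

As $g\to\infty$, $\operatorname{cond}(g^{-1}Zg^{-T})\to\infty$ in measure for the density $|\det Z|^se^{-\|Z\|^2/2}$. Hence $\int I^w_{j,s}(gU)\,dU\to0$. The heat kernel at the origin is radial, and its mass leaves every compact set. This proves the claim at the origin. The parabolic Harnack inequality [15] bounds the value at any other point at time $t\ge1$ by a constant times the value at the origin at time $t+1$. So the claim holds everywhere.

It follows that
$$I^w_{j,s}=\int_0^\infty e^{t\Delta}(-\Delta I^w_{j,s})\,dt .$$
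Since $e^{t\Delta}H_j=e^{-\lambda_jt}H_j$, Lemma 4.2 with $w=1$ gives, inductively,
$$R^1_{j,s}\le\lambda_j^{-1}2^jc_{j,s}R^1_{j-2,s+1}<\infty. \tag{4.9}$$
As $w_j$ is bounded, $R^w_{j,s}$ is finite too. For $j\ge C_0/\eta$, Lemmas 4.1(b) and 4.2 give $\lambda_jR^w_{j,s}\le(\lambda_j-1)R^w_{j,s}+c_{j,s}R^w_{j-2,s+1}$, that is,
$$R^w_{j,s}\le c_{j,s}R^w_{j-2,s+1}. \tag{4.10}$$

Start from $(j,s)=(n,0)$, so that $j/2+s=n/2$ at every step. Apply (4.10) until $j<C_0n^{2/3}$. At that point $w_j\le\exp(Cn^{4/3}\log n)$, and we continue with (4.9). The extra factors $2^j$ total $\exp(O(n^{4/3}))$. The last term, with $j=0$ or $1$, is $e^{O(n\log n)}$. By (1.2), the product of the $c_{j,s}$ is $M_ne^{O(n\log n)}$. Dividing by (4.1), we have proved:

**PROPOSITION 4.3.** *For every $\varphi$ satisfying (4.2), $\mathbb E\,w_n\le\exp(Cn^{4/3}\log n)$.*

### 4.4. Proof of Theorem 1.3.

Let $S_p=\sum_ke^{ip\theta_k}$ and $t=e^{-2\operatorname{arsinh}\eta}$. Then $4\sin^2x+4\eta^2=t^{-1}|1-te^{2ix}|^2$, so
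$$\log v=\frac{n(n-1)}8\log t+\frac14\sum_{p\ge1}\frac{t^p}p\big(|S_{2p}|^2-n\big).$$
Since $u\ge\sum\varphi(\theta_k)$, Proposition 4.3 yields
$$\mathbb E\exp\Big(\sum_k\varphi(\theta_k)+c\sum_{p\le1/\eta}\frac{|S_{2p}|^2}p\Big)\le\exp(Cn^{4/3}\log n).$$

For even frequencies take $\varphi=0$. For odd $p\le n^{1/6}$ take in turn $\varphi(x)=\pm\frac\tau p\cos px$ and $\varphi(x)=\pm\frac\tau p\sin px$. By Markov's inequality, outside an event of probability $\exp(-n^{4/3})$,
$$|S_p|/p\le n^{2/3}\log^2n\qquad\text{for all }1\le p\le n^{1/6}.$$
The Erdős–Turán inequality [14, Ch. 2] states that $h(\theta)\le C(n/m+\sum_{p\le m}|S_p|/p)$ for every $m\ge1$. Taking $m=\lfloor n^{1/6}\rfloor$ proves Theorem 1.3, and with it Theorem 1.1. □

## 5. A comparison with unstructured tensors.

The angular condition number of [3] measures the sensitivity of the normalized rank-one terms of a tensor. For tensors with two unstructured slices, the triangular model is exact and the argument is short.

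**PROPOSITION 5.1.** *For large $n$, a standard Gaussian real $n\times n\times2$ tensor, conditioned to have rank $n$, has angular condition number at least $e^{c\sqrt n}$ with probability at least $1-e^{-c\sqrt n}$.*

*Proof.* Up to a null set, rank $n$ means that the pencil of the two slices has real simple eigenvalues [4]. Then $C_1+iC_2=O_1BO_2$, with $O_1,O_2$ real orthogonal, $B$ upper triangular and $B_{aa}=r_ae^{i\theta_a}$. The Jacobian of this decomposition is proportional to $V(\theta)\prod r_a^{n-1}$ [9, 10]. Given the angles, in any order, the $r_a^2$ are therefore $\chi^2_{n+1}$, the entries above the diagonal have standard normal real and imaginary parts, and all of these are independent.

Some arc of length $C/\sqrt n$ contains at least $\sqrt n$ angles modulo $\pi$. Put one of them last. Let $x$ be the null vector of $\operatorname{Im}(e^{-i\theta_n}B)$ with $x_n=1$. As in (3.5),
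$$\|x\|^2=\prod_{a<n}\Big(1+\frac{\xi_a}{r_a^2\sin^2\theta_{an}}\Big),$$
with independent $\chi_1^2$ variables $\xi_a$. Hence $\|x\|/r_n\ge e^{c\sqrt n}$ with the stated probability. A perturbation $E$ of $B$ gives $\dot\theta_n=\operatorname{Im}(e^{-i\theta_n}e_n^TEx)/r_n$, and $(\cos\theta_n,\sin\theta_n)$ is the third factor of a normalized rank-one term. □

## 6. Conclusions.

For two large symmetric matrices drawn uniformly from the solvable pairs, joint diagonalization is superpolynomially ill-conditioned with overwhelming probability. This strengthens the warning of [1] against using only two matrices. The effect depends on the signs of the diagonal entries, which the modulus of uniqueness ignores, and it is absent for the definite pairs of the case study. It is also absent from test problems generated with a Gaussian mixing matrix, whose condition number is polynomial with high probability.

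Our bounds are asymptotic, and we have not proved matching upper bounds on $\kappa$. The exponent $1/18$ is limited by the discrepancy estimate of Theorem 1.3. We conjecture that $\log\kappa=n^{1/3+o(1)}$ with high probability under $\mathbb P$. The corresponding question for three or more matrices is not treated here.

## REFERENCES

[1] B. Afsari, *Sensitivity analysis for the problem of matrix joint diagonalization*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1148–1171.

[2] D. Amelunxen and M. Lotz, *Average-case complexity without the black swans*, J. Complexity, 41 (2017), pp. 82–101.

[3] C. Beltrán, P. Breiding, and N. Vannieuwenhoven, *The average condition number of most tensor rank decomposition problems is infinite*, arXiv:1903.05527.

[4] G. Bergqvist and P. J. Forrester, *Rank probabilities for real random $N\times N\times2$ tensors*, Electron. Commun. Probab., 16 (2011), pp. 630–637.

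[5] P. Bourgade and G. Dubach, *The distribution of overlaps between eigenvectors of Ginibre matrices*, Probab. Theory Related Fields, 177 (2020), pp. 397–464.

[6] P. Breiding and N. Vannieuwenhoven, *On the average condition number of tensor rank decompositions*, arXiv:1801.01673.

[7] Y. Cai and R.-C. Li, *Perturbation analysis for matrix joint block diagonalization*, arXiv:1703.00591.

[8] J. T. Chalker and B. Mehlig, *Eigenvector statistics in non-Hermitian random matrix ensembles*, Phys. Rev. Lett., 81 (1998), pp. 3367–3370.

[9] A. Edelman, E. Kostlan, and M. Shub, *How many eigenvalues of a random matrix are real?*, J. Amer. Math. Soc., 7 (1994), pp. 247–267.

[10] P. J. Forrester and A. Mays, *Pfaffian point process for the Gaussian real generalised eigenvalue problem*, arXiv:0910.2531.

[11] H. He and D. Kressner, *A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence*, arXiv:2402.16557.

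[12] S. Helgason, *Groups and Geometric Analysis*, Academic Press, 1984.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[15] P. Li and S.-T. Yau, *On the parabolic kernel of the Schrödinger operator*, Acta Math., 156 (1986), pp. 153–201.

[16] Z. Xiao, Z. Chen, and S. Ryu, *Exact joint eigenvalue densities of non-Hermitian random matrices are Calogero scattering states*, arXiv:2609.00164.

[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
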